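\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\NT}{\mathrm{NT}}

\title{Minimax Limits of Heavy-Tailed Bilinear Regression\\ with Sparse Kronecker Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bilinear regression with sparse factors, Zhang, Fan, Zhang and Wang (2025) bound only the $(1+\epsilon)$-th moments of single rows and columns of the gradient noise, and state the rate $\sqrt{s}(\log d/n)^{\gamma}$ with $\gamma=\epsilon/(1+\epsilon)$. We study what this moment condition allows for sparsity levels $s_1\ge s_2$, when the response matrix is high-dimensional and the sample size exceeds a polynomial in the sparsity. Above an explicit signal level, the minimax rate is $\min\{s_1^{1/2},s_2^{1/2}s_1^{\gamma}\}(\log d/n)^{\gamma}$. The signal condition can be dropped if $s_2\le s_1^{(1+\epsilon)/(1+3\epsilon)}$. It cannot be dropped if $s_1=s_2=s$ and $d$ is polynomial in $s$: a construction from Hadamard codes forces every estimator to lose a factor $(\log s/\log\log s)^{\gamma}$, even with finite variance. Under the planted clique hypothesis, polynomial-time estimators can be forced to lose a power of $s$. We also show that the original algorithm, which reuses its sample, can miss its stated rate by a factor $s/\log d$. For strong signals, an algorithm with sample splitting attains that rate in polynomial time.
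\end{abstract}

\section{Introduction}

\subsection{Row and Column Moments and the Role of the Signal}

Bilinear regression links a matrix response to a matrix predictor through $Y=AXB^\top+E$. Its coefficient $\Theta_*=A\otimes B$ can be rearranged into a rank-one matrix, which has few nonzero rows and columns when $A$ and $B$ are sparse. \citet{zfzw} estimate it by scaled robust gradient descent with scaled hard thresholding (SRGD--SHT). Their Theorem 5 states the error bound $\sqrt s(\log d/n)^{\epsilon/(1+\epsilon)}$, where $s$ is the sparsity and $d$ the size of a factor. They regard this rate as optimal on the strength of lower bounds for other regression models.

Their noise assumption is unusually weak. It bounds the moments of one row or one column of the gradient noise $J=X\otimes E$ at a time, along sparse directions. Dependence between different rows is largely unrestricted. For sparse unit vectors $u$ and $v$, the variable $u^\top Jv$ can therefore be $\sqrt s$ times larger than the assumed bound.

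This makes the strength of the signal important. Once one factor is roughly known, the other can be estimated entry by entry, and row and column moments are all that is needed. When the signal is weak, both factors must be located together. We show that these two tasks can have different minimax rates, and that the answer depends on the balance between the two sparsity levels.

\subsection{Contributions}

Let $s_1\ge s_2$ be the sparsity levels and let $\gamma=\epsilon/(1+\epsilon)$. Items 1--3 assume a sample size that exceeds a polynomial in $s_1s_2$, and a response matrix whose sides are at least $\max(s_1^2,\sqrt d)$; see Assumptions \ref{a:n} and \ref{a:d}. Rates are given in units of $(\log d/n)^\gamma$.

\begin{itemize}
\item[1.] \textit{A Phase Transition in the Balance of the Factors.} For signals above an explicit level, the minimax rate is $\min\{s_1^{1/2},s_2^{1/2}s_1^\gamma\}$, up to constants. The rate stated by \citet{zfzw} is thus optimal exactly when $s_2\gtrsim s_1^{(1-\epsilon)/(1+\epsilon)}$. If $s_2\le s_1^{(1+\epsilon)/(1+3\epsilon)}$, the formula holds with no lower bound on the signal.

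\item[2.] \textit{An Unavoidable Cost of Weak Signals.} If $s_1=s_2=s\ge2(\log_2d)^2$ and weak signals are allowed, every estimator has worst-case error at least of order $s^{1/2}(\log s/\log\log d)^\gamma$. So for $d$ polynomial in $s$, finite variance does not restore the Gaussian rate. In this regime our upper bound is $s^{1/2+\epsilon/(1+3\epsilon)}$, and we do not close the gap.

\item[3.] \textit{A Limit on Efficient Initialization.} Assume the planted clique hypothesis, response sides at least $s_1^3$, $s_2\gg\log d$, and $n$ polynomial in $d$. Then no polynomial-time estimator has worst-case error below $s_2^{1/2}s_1^\gamma$, up to logarithms.

\item[4.] \textit{A Counterexample and a Repair.} We give a model, with $d$ a large power of $n$, that meets the hypotheses of Theorem 5 of \citet{zfzw} and on which SRGD--SHT exceeds the stated bound by a factor of order $s/\log d$. For strong signals, a polynomial-time algorithm with a fresh batch at each step attains the bound.
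\end{itemize}

\subsection{Related Literature}

\textit{Estimation without a Variance.} The exponent $\gamma$ appears for scalar means in \citet{bcl} and \citet{dllo}, and for regression in \citet{szf}. \citet{ctbj} obtain the rate $(k/n)^\gamma$ for a mean in $\R^k$ when all directions have bounded moments. Our case $s_2=1$ is a sparse analogue of their result, and the proof of Theorem \ref{t:local} uses rare coordinate spikes as theirs does. Recent minimax results for scalar responses include \citet{tlsj} and \citet{ln}. We know of no earlier minimax analysis of the bilinear model under row and column moments.

\textit{Robust Gradients.} \citet{zfzw} build on the entrywise truncation of \citet{zwls}. Sample splitting for robust gradient descent is used by \citet{psbr}. \citet{zzzw} stress the dependence between iterates and data in sparse vector regression, and give lower bounds for the separate phases of their method. Our upper bounds use several standard tools: medians of means over nets \citep{lm}, enlarged thresholding levels \citep{jtk}, Frank--Wolfe steps \citep{jaggi}, and Maurey's sparsification \citep{pisier}.

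\textit{Sparse Low-Rank Matrices and Codes.} Minimax denoising under independent Gaussian noise is treated by \citet{ymb}. Planted clique lower bounds for Gaussian submatrices are due to \citet{mw}. Theorem \ref{t:pc} adapts their reduction, with a kernel in the style of \citet{bbh}. Theorem \ref{t:code} uses the two-query decoding of the Hadamard code; see \citet{kt}. Table \ref{tab} collects our minimax results.

\begin{table}[t]
\centering
\caption{Minimax rates in units of $\nu(\log d/n)^\gamma$, under Assumptions \ref{a:m}--\ref{a:d}. The last row assumes $s\ge2(\log_2d)^2$.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Balance & Strong signals & All signals\\
\midrule
$s_2\le s_1^{\frac{1-\epsilon}{1+\epsilon}}$ & $s_2^{1/2}s_1^\gamma$ & $s_2^{1/2}s_1^\gamma$\\[4pt]
$s_1^{\frac{1-\epsilon}{1+\epsilon}}\le s_2\le s_1^{\frac{1+\epsilon}{1+3\epsilon}}$ & $s_1^{1/2}$ & $s_1^{1/2}$\\[4pt]
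$s_1=s_2=s$ & $s^{1/2}$ & between $s^{1/2}\big(\frac{\log s}{\log\log d}\big)^\gamma$ and $s^{\frac12+\frac{\epsilon}{1+3\epsilon}}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Outline}

We write $\|\cdot\|$ for the Euclidean norm, $\fn{\cdot}$ for the Frobenius norm, and $\|x\|_{(t)}$ for the Euclidean norm of the $t$ largest entries of $x$ in magnitude. A vector is $t$-sparse if it has at most $t$ nonzero entries. The vector $\HT(x,t)$ keeps those $t$ largest entries, and $\NT(x,t)$ is its rescaling to unit length, with $\NT(0,t)=e_1$. Truncation of each entry at $\pm\tau$ is $\mathrm T(\cdot,\tau)$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $\epsilon,\lambda,\alpha,\beta,M_x$ below.

Section \ref{s:model} gives the model and the counterexample. Section \ref{s:upper} gives the estimators, Section \ref{s:lower} the lower bounds, and Section \ref{s:end} the remaining questions. All proofs are in the appendices.

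\section{Bilinear Regression under Row and Column Moments}\label{s:model}

\subsection{Problem Formulation}

We observe $n$ independent copies of $(X,Y)$, where
\[
Y=AXB^\top+E,\qquad A\in\R^{p_1\times q_1},\quad B\in\R^{p_2\times q_2},\quad \E[E\mid X]=0.
\]
The factors have at most $s_1$ and $s_2$ nonzero entries, with $s_1\ge\max(s_2,2)$. Put $d_i=p_iq_i\ge s_i$, $d=\max(d_1,d_2)$ and $p=\min(p_1,p_2)$. With $x=\mathrm{vec}(X^\top)$ and $y=\mathrm{vec}(Y^\top)$, we have $\E[y\mid x]=\Theta_*x$. Let $\mathcal P$ be the permutation of entries that sends $\Theta_*=A\otimes B$ to $W_*=\mathrm{vec}(A)\mathrm{vec}(B)^\top$.

Fix $\epsilon,\lambda\in(0,1]$, $0<\alpha\le1\le\beta$ and $M_x\ge3$.

\begin{assumption}[Moments]\label{a:m}
The vector $x$ is centered, its covariance satisfies $\alpha I\preceq\Sigma\preceq\beta I$, and $\E|\ip xw|^{2+2\lambda}\le M_x$ for all unit $w$. The matrix $J=X\otimes E\in\R^{d_1\times d_2}$ satisfies
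\begin{equation}\label{e:mom}
\|e_j^\top Jv\|_{L^{1+\epsilon}}\le\nu,\qquad \|u^\top Je_k\|_{L^{1+\epsilon}}\le\nu
\end{equation}
for all $j,k$, all $s_1$-sparse unit $u$ and all $s_2$-sparse unit $v$.
\end{assumption}

This is Assumption 3 of \citet{zfzw}, with $\nu^{1+\epsilon}$ their effective moment. They take the directions as sparse as the working levels of their algorithm. Multiplying $s_1,s_2$ in \eqref{e:mom} by an integer $K$ changes the best $\nu$ by a factor of at most $\sqrt K$, as one sees by splitting a vector into $K$ pieces.

Let $\mathcal M(\sigma_0)$ be the set of these laws with $\sigma_0\le\fn{\Theta_*}\le\bar\sigma$, where $\bar\sigma\ge\sigma_0+\nu$. Estimators may use the parameters of the class. The minimax risk is
\[
\mathfrak R(\sigma_0)=\inf\Big\{r:\ \text{some }\widehat\Theta\text{ has }\sup_{\mathcal M(\sigma_0)}\mathbb P\big(\fn{\widehat\Theta-\Theta_*}>r\big)\le\tfrac1{10}\Big\}.
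\]

\begin{assumption}[Sample Size]\label{a:n}
Let $\delta=\min(\epsilon,\lambda)$ and $\Lambda=\log(3+n\bar\sigma/\nu)$. Then $\Lambda\le d$ and $n\ge C_0\Lambda^2(s_1s_2)^{(1+\delta)/(2\delta)}\log d$, for a large enough constant $C_0$.
\end{assumption}

The initialization of \citet{zfzw} requires the same power of $s_1s_2$. The next condition is needed only for lower bounds. It allows, for example, $p\times p$ responses and predictors.

\begin{assumption}[Dimension]\label{a:d}
$s_1^2\le p$ and $d\le p^2$.
\end{assumption}

Our results are stated in terms of
\[
\omega=\nu\Big(\frac{\log d}{n}\Big)^{\gamma},\qquad
r_*=\min\{s_1^{1/2},\,s_2^{1/2}s_1^\gamma\}\,\omega,\qquad
r_\dagger=s_2^{1/2}s_1^{\epsilon/(1+3\epsilon)}\,\omega.
\]

\subsection{Motivation: Truncated Gradients on a Reused Sample}

The negative gradient of the squared loss at $W$ is
\[
G(W)=\mathcal P\big((y-\mathcal P^{-1}(W)x)x^\top\big),\qquad G(W_*)=J.
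\]
At an iterate $W=\sigma uv^\top$ with unit vectors $u,v$, SRGD--SHT computes
\[
G_L=-\frac1n\sum_{i=1}^n\mathrm T(G_i(W)v,\tau),\qquad G_R=-\frac1n\sum_{i=1}^n\mathrm T(G_i(W)^\top u,\tau).
\]
With step size $\eta$ and both working sparsity levels equal to $t$, its next iterate is
\begin{equation}\label{e:srgd}
\sigma^{-1}\,\HT(\sigma u-\eta G_L,t)\,\HT(\sigma v-\eta G_R,t)^\top.
\end{equation}
Appendix D of \citet{zfzw} bounds the errors of $G_L$ and $G_R$ for fixed $u,v$. The iterates, however, depend on the sample. One step can give $v$ a small weight on each of about $s$ columns that contain an outlier. At the next step all these outliers enter $G_L$ with the same sign.

\begin{theorem}[Failure of SRGD--SHT]\label{t:fail}
For each $\eta\in(0,1/2]$ there is $c_\eta>0$ with the following property. Let $3\le\tau\le c_\eta n/s^{3/2}$, $2s\le t\le n$ and $d\ge n^5$. There is a model with $q_1=q_2=1$, $p_1=p_2=d$, a random sign $X$, $s$-sparse factors and $\fn{\Theta_*}=1$, whose effective moment over $t$-sparse directions equals one, such that the following holds with probability at least $1-9/s$. Started at any $\sigma\Theta_*$ with $|\sigma-1|\le1/10$, the iterates \eqref{e:srgd} satisfy
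\[
\fn{\Theta_j-\Theta_*}\ge\frac{\eta\,s^{3/2}\tau}{12\,n}\qquad\text{for every }j\ge2.
\]
\end{theorem}

\begin{remark}[Consequence for the Stated Rate]
Take $\lambda=1$, $t\asymp s$, $n$ a large power of $s$, and $d=n^5$. The sample size conditions of Theorem 5 of \citet{zfzw} then hold. Their initialization returns a starting point covered by Theorem \ref{t:fail}; see Appendix \ref{ap:fail}. With their $\tau\asymp(n/\log d)^{1/(1+\epsilon)}$, the error is at least of order $(s/\log d)\cdot s^{1/2}\omega$. That theorem therefore does not hold for the algorithm as stated. We make no claim about their trace regression or generalized linear models.
\end{remark}

\section{Estimation with Fresh Batches}\label{s:upper}

\subsection{Algorithm: Thresholding, Refinement, and Search}

Every expectation below is estimated by a median of means, on a batch independent of the current iterate. A hat over a vector denotes its entrywise estimate. Put $\rho=\alpha/\beta$ and $t_i=\lceil64/\rho^2\rceil s_i$. In a run of $N$ rounds of Procedure 1 or 2, round $j=0,\dots,N-1$ receives $\lfloor n/(10(N-j)^2)\rfloor$ observations. A run thus uses at most $n/6$ observations.

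\textbf{Procedure 1: Thresholding.} Start at $W=0$ and run $\lceil4\Lambda/\rho\rceil$ rounds. In each round, form $W+\widehat G/\beta$, where $\widehat G$ estimates $\E G(W)$. Keep the $t_1$ largest entries of each column, and then the $t_2$ longest columns. The \emph{entrywise} version estimates each entry of $\E G(W)$ separately. The \emph{directional} version estimates the inner products of each column with a $1/2$-net of the unit vectors on every support of size $2t_1$. It then takes the column that minimizes the largest discrepancy.

\textbf{Procedure 2: Refinement.} Given $W_0$, take its leading singular triple $(\sigma,u,v)$, and replace $u,v$ by $\NT(u,t_1),\NT(v,t_2)$. Run $\lceil(4/\rho)\log(2+\fn{W_0}/(s_1^{1/2}\omega))\rceil$ rounds. In each round put $W=\sigma uv^\top$ and
\[
a=\sigma u+\beta^{-1}\widehat{G(W)v},\quad b=\sigma v+\beta^{-1}\widehat{G(W)^\top u},\quad
(\sigma,u,v)\leftarrow\big(u^\top a,\ \NT(a,t_1),\ \NT(b,t_2)\big).
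\]
Return $\sigma uv^\top$.

\textbf{Procedure 3: Search.} Fix a small constant $h$, and let $k=\min\{s_2,\lceil h^{-1}s_1^{1/(1+2\gamma)}\rceil\}$. Let $\mathcal V$ be an $h$-net of the $2k$-sparse vectors in $\R^{d_2}$ of norm at most $3(s_2/k)^{1/2}$. Choose a radius $\sigma'\in\{2^{-j}\bar\sigma:0\le j\le2\Lambda\}$ and a sequence of $\lceil h^{-2}\rceil$ guesses from $\mathcal V$. Starting at $W=0$, process each guess $v'$ by
\[
u=\NT(\widehat{G(W)v'},s_1),\qquad v=\NT(\widehat{G(W)^\top u},s_2),\qquad W\leftarrow(1-h)W+h\sigma'uv^\top,
\]
using two new batches of size proportional to $n$. Apply Procedure 2 to the endpoint. Do this for every choice of radius and sequence, with the same batches, and let $\mathcal L$ consist of all outputs and the zero matrix. On a final batch, give each $W\in\mathcal L$ the score
\[
\max_{W'\in\mathcal L\setminus\{W\}}\Big|\text{estimate of }\E\Big\langle G(W),\frac{W'-W}{\fn{W'-W}}\Big\rangle\Big|,
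\]
and return a matrix with the smallest score. The whole procedure uses at most $n/2$ observations.

The value of $k$ balances two costs. Guessing only $2k$ entries of a factor gives error $(s_1s_2/k)^{1/2}\omega$. Choosing among the $d^{O(k)}$ candidates gives error $s_2^{1/2}k^\gamma\omega$.

\subsection{Convergence Analysis}

\begin{theorem}[Upper Bounds]\label{t:upper}
Let Assumptions \ref{a:m} and \ref{a:n} hold, and let $\fn{\Theta_*}\le\bar\sigma$. In each case below there is an estimator that achieves the stated Frobenius error with probability at least $1-1/(10d)$.
\begin{itemize}
\item[(a)] With no lower bound on the signal, the error is $O(r_*+r_\dagger)$.
\item[(b)] If $\fn{\Theta_*}\ge Cr_\dagger$, the error is $O(r_*)$.
\item[(c)] If $\fn{\Theta_*}\ge C(s_1s_2)^{1/2}\omega$, the error is $O(s_1^{1/2}\omega)$, and the estimator runs in polynomial time.
\end{itemize}
\end{theorem}

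Part (c) recovers the rate stated by \citet{zfzw}. The estimators in (a) and (b) are not polynomial-time in general.

\section{Lower Bounds}\label{s:lower}

\subsection{Strong Signals}

\begin{theorem}[Lower Bound at Every Signal Level]\label{t:local}
Under Assumptions \ref{a:n} and \ref{a:d}, $\mathfrak R(\sigma_0)\gtrsim r_*$ for every $\sigma_0\ge0$.
\end{theorem}

If $s_2\le s_1^{(1+\epsilon)/(1+3\epsilon)}$, then $r_\dagger\le r_*$. Theorems \ref{t:upper} and \ref{t:local} therefore give the following.

\begin{corollary}[Minimax Rate]
Let Assumptions \ref{a:n} and \ref{a:d} hold. If $\sigma_0\ge Cr_\dagger$, or if $s_2\le s_1^{(1+\epsilon)/(1+3\epsilon)}$, then
\[
\mathfrak R(\sigma_0)\asymp\nu\min\{s_1^{1/2},\,s_2^{1/2}s_1^\gamma\}\Big(\frac{\log d}n\Big)^\gamma.
\]
\end{corollary}

\begin{remark}[Phase Transition]
The two terms meet at $s_2=s_1^{(1-\epsilon)/(1+\epsilon)}$. Below this point the minimax rate is attained by Procedure 1, which never uses the rank of $W_*$. In that regime the Kronecker structure improves the rate no further than row and column sparsity already does.
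\end{remark}

\subsection{Weak Signals}

\begin{theorem}[Cost of Weak Signals]\label{t:code}
Let Assumptions \ref{a:n} and \ref{a:d} hold, with $s_1=s_2=s\ge2(\log_2d)^2$. Then
\[
\mathfrak R(0)\gtrsim\nu\sqrt s\,\Big(\frac{\log s\,\log d}{n\log\log d}\Big)^{\gamma}.
\]
\end{theorem}

For $d$ polynomial in $s$, this exceeds the strong-signal minimax rate by a factor $(\log s/\log\log s)^\gamma$. In particular, at $\epsilon=1$ no estimator attains $\nu\sqrt{s\log d/n}$ uniformly over signal levels.

\begin{remark}[The Construction]
The support is the graph of a linear map $F$ over a finite field. Since $F\mathrm x+cF\mathrm y=F(\mathrm x+c\mathrm y)$, one bit of one value of $F$ checks a perfect matching of the active rows with the active columns. Such a check gives a nearly unbiased observation of the whole signal, with bounded row and column variances, although it reveals only one bit. The remaining bias is spread over many small entries. Because \eqref{e:mom} involves only sparse directions, we can cancel this bias by an event too rare to be observed.
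\end{remark}

\subsection{Polynomial-Time Estimators}

The \emph{planted clique hypothesis} concerns testing $G(2p,1/2)$ against the same graph with a clique planted on $k\le p^{1/3}$ random vertices. It states that, for every randomized polynomial-time test, the two error probabilities sum to at least $1-o(1)$.

\begin{theorem}[Computational Lower Bound]\label{t:pc}
Assume the planted clique hypothesis. Let $\nu=1$ and $p\to\infty$, with all sizes computable from $p$ in polynomial time. Suppose that Assumptions \ref{a:n} and \ref{a:d} hold, $s_1\le p^{1/3}$, $s_2/\log p\to\infty$ and $n\le p^{O(1)}$. Then, for every randomized polynomial-time estimator and all large $p$, some law in $\mathcal M(0)$ has
\[
\mathbb P\Big(\fn{\widehat\Theta-\Theta_*}>c\,\sqrt{\frac{s_2}{\log d}}\,\Big(\frac{s_1}n\Big)^\gamma\Big)>\frac1{10}.
\]
\end{theorem}

Suppose $d$ is polynomial in $s_1$ and $s_2\ge s_1^b$ for a fixed $b>(1-\epsilon)/(1+\epsilon)$. This bound then exceeds that of Theorem \ref{t:upper}(a) by a power of $s_1$. The hard signals have norm of the same order as the bound, so it also limits the signal level at which an efficient initializer can work.

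\section{Conclusion and Discussion}\label{s:end}

Under Assumptions \ref{a:m}--\ref{a:d}, we have determined the minimax rate for strong signals, and for all signals when $s_2\le s_1^{(1+\epsilon)/(1+3\epsilon)}$. For equal sparsity levels and polynomial dimension, weak signals make the problem strictly harder.

The size of that loss remains open. For $\epsilon=1$ and $d$ polynomial in $s$, it lies between $(\log s/\log\log s)^{1/2}$ and $s^{1/4}$. For $\epsilon<1$ we have also not determined the best rate attainable in polynomial time.

\appendix

\section{Failure of SRGD--SHT}\label{ap:fail}

\begin{proof}[Proof of Theorem \ref{t:fail}]
\textit{Step 1.} (The model)
Let $u_*=v_*$ and $w$ be the unit vectors with entries $s^{-1/2}$ on $\{1,\dots,s\}$ and on $\{s+1,\dots,2s\}$, respectively. Take $A=u_*$, $B=v_*$ and $E=XJ$, with $J$ independent of $X$. With probability $\pi=s/(2n)$ let
\[
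J=a\,\xi\,(u_*+w)e_k^\top,
\]
where $\xi$ is a random sign and $k$ is uniform on $\{s+1,\dots,d\}$. Otherwise let $J=0$. Choose $a>0$ so that the effective moment equals one. That moment is at most $\pi ta^{1+\epsilon}/(d-s)$. Hence $a^{1+\epsilon}\ge2(d-s)/s\ge n^4$, and $a\ge n^2$.

Let $m$ be the number of nonzero $J_i$, labelled $1,\dots,m$. By Chebyshev's inequality and a union bound, with probability at least $1-9/s$ we have $s/4\le m\le s$ and the columns $k_i$ are distinct. Work on this event, and put
\[
z=m^{-1/2}\sum_{i\le m}\xi_ie_{k_i},\qquad \zeta=m\tau\sqrt s/n\le c_\eta.
\]

\textit{Step 2.} (The gradients)
Consider an iterate $\sigma uv^\top$ with unit vectors $u=u_0u_*+u_1w$ and $v=v_0v_*+v_1z$, where
\begin{equation}\label{e:inv}
u_0,v_0>0,\qquad |\sigma-1|\le1/10,\qquad 0\le u_1,v_1\le4\zeta.
\end{equation}
Here $G_i(W)=W_*-W+J_i$. Entries not affected by $J_i$ have magnitude below $3\le\tau$ and are not truncated. For $i\le m$, the single nonzero entry of $J_i^\top u$ has magnitude at least $a/2\ge2\tau$. Therefore
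\[
G_R=\sigma v-u_0v_*-n^{-1}(\sigma v_1+\tau\sqrt m)\,z.
\]
At the starting point, $u_1=v_1=0$ and $G_L=(\sigma-1)u_*$. Suppose instead that
\begin{equation}\label{e:trig}
v_1\ge\eta\tau\sqrt m/(2n).
\end{equation}
For $i\le m$, the first $2s$ entries of $J_iv$ then equal $av_1/\sqrt{ms}\ge\eta\tau n/(2\sqrt s)\ge2\tau$, provided $c_\eta$ is small. In that case
\[
G_L=(1-m/n)(\sigma u-v_0u_*)-\zeta(u_*+w).
\]

\textit{Step 3.} (Induction)
All these vectors are $2s$-sparse, so the thresholding in \eqref{e:srgd} has no effect. Let $g=(1-\eta)\sigma+\eta\in[0.9,1.1]$. The components of $\sigma u-\eta G_L$ along $u_*$ and of $\sigma v-\eta G_R$ along $v_*$ are both $g+O(\zeta)$. Their components along $w$ and $z$ are
\[
(1-\eta+\eta m/n)\sigma u_1+\eta\zeta\qquad\text{and}\qquad(1-\eta+\eta/n)\sigma v_1+\eta\tau\sqrt m/n,
\]
except that the first is zero in the first iteration. The new scale is $g^2/\sigma+O(\zeta)$, and
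\[
|g^2/\sigma-1|=|\sigma-1|\,\big|1-2\eta+\eta^2(\sigma-1)/\sigma\big|\le(1-\eta)/10.
\]
Also $(1-\eta)\sigma/g=1-\eta/g$. For small $c_\eta$, the new $u_1$ is thus at most $(1-\eta/2)u_1+2\eta\zeta\le4\zeta$, and likewise for $v_1$. So \eqref{e:inv} persists.

Both updated vectors have norm at most $2$. Hence \eqref{e:trig} holds for all $j\ge1$, and $u_1\ge\eta\zeta/2$ for all $j\ge2$. The error is then at least $\sigma u_1\ge\eta\zeta/3$, and $m\ge s/4$ gives the claim.
\end{proof}

In this model, with $\tau_x,\tau_{yx}\ge1$, the Dantzig initialization of \citet{zfzw} soft-thresholds the truncated cross-moments at a level $R$. On the event above, these cross-moments equal $1/s$ on the support and have magnitude at most $\tau_{yx}/n$ elsewhere. For $\lambda=1$, their tuning gives $\tau_{yx}(\log d)/n\lesssim R\lesssim s(\log d/n)^\gamma$. When $s$ is large and $n$ is a large power of $s$, the output is therefore $(1-sR)\Theta_*$ with $sR\le1/10$.

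\section{Upper Bounds}

Write $W_*=\sigma_*u_*v_*^\top$ with sparse unit vectors $u_*,v_*$. We have $\E G(W)=\mathcal H(W_*-W)$, where $\mathcal H(D)=\mathcal P(\mathcal P^{-1}(D)\Sigma)$ is self-adjoint with spectrum in $[\alpha,\beta]$. Hence
\begin{equation}\label{e:D}
W+\beta^{-1}\E G(W)=W_*+D,\qquad \fn D\le(1-\rho)\fn{W-W_*}.
\end{equation}

\subsection{Auxiliary Lemmas}

For independent $\xi_i$ and $1\le r\le2$, symmetrization and Jensen's inequality give
\begin{equation}\label{e:sym}
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_{L^r}\le2\Big(\sum_i\E|\xi_i|^r\Big)^{1/r}.
\end{equation}

\begin{lemma}\label{l:mom}
Fix constants $K,\phi>0$, and let $C_0$ be large enough in terms of them. Fix $W$. Let $\xi$ be the inner product of a row of $G(W)$ with a $Ks_2$-sparse unit vector, or of a column with a $Ks_1$-sparse unit vector. For $1\le k\le Ks_1$ and a batch of size $m\ge n/(K\Lambda^2)$, a median of means estimates $\E\xi$ to within $k^\gamma\varepsilon_m(W)$, where
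\[
\varepsilon_m(W)=C\omega(n/m)^\gamma+\phi\,(s_1s_2)^{-1/2}\fn{W-W_*},
\]
with failure probability at most $d^{-Kk}$. Here $C$ does not depend on $\phi$. The same holds for $\xi=\ip{G(W)}U$, with the error multiplied by $(Ks_2)^{1/2}$, if $\fn U=1$ and $U$ has at most $Ks_1$ nonzero rows and $Ks_2$ nonzero columns.
\end{lemma}

\begin{proof}
Let $\Delta=\Theta_*-\mathcal P^{-1}(W)$, so that $G(W)=J+\mathcal P(\Delta xx^\top)$. The part of $\xi$ coming from $J$ has $L^{1+\epsilon}$ norm $O(\nu)$. For the row indexed by $(a,b)$ and the test vector $\mathrm{vec}(V)$, the other part is
\[
\sum_c\ip{\Delta_{(a,c)}}{x}\sum_eV_{ce}X_{be},
\]
where $\Delta_{(a,c)}$ is a row of $\Delta$. Both factors are linear forms in $x$. By H\"older's inequality and Cauchy--Schwarz, the sum has $L^{1+\delta}$ norm at most $M_x\fn\Delta$. Columns are treated in the same way. For $\ip{G(W)}U$, sum over columns and use $\sum_l\|Ue_l\|\le(Ks_2)^{1/2}$.

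Split the batch into $\lceil8Kk\log d\rceil$ blocks of a common size $b$, and let $\gamma'=\delta/(1+\delta)\le\gamma$. By \eqref{e:sym} and Markov's inequality, each block mean has error $O(\nu b^{-\gamma}+\fn\Delta b^{-\gamma'})$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-d^{-Kk}$. Finally, Assumption \ref{a:n} makes $(s_1s_2)^{1/2}(\log d/m)^{\gamma'}$ as small as we wish.
\end{proof}

Each procedure has $O(d)$ rounds. In each round the analysis uses $d^{O(k)}$ estimates, for the value of $k$ at which Lemma \ref{l:mom} is applied. We apply the lemma conditionally on earlier batches, with $K$ large enough that all these estimates are accurate with probability at least $1-1/(10d)$. We choose $\phi$ last, and we work on this event.

\begin{lemma}\label{l:ht}
Let $x$ and $x_*$ be vectors with entries in a Euclidean space. Let $x_*$ have support $S$ with $|S|\le s$, and let $I$ index the $t\ge s$ longest entries of $x$. Then $\|x_I-x_*\|\le(1+\sqrt{s/t})\,\|(x-x_*)_{I\cup S}\|$.
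\end{lemma}

\begin{proof}
We have $\|x_I-x_*\|\le\|(x-x_*)_{I\cup S}\|+\|x_{S\setminus I}\|$. Since $|S\setminus I|\le(s/t)|I\setminus S|$, the choice of $I$ gives $\|x_{S\setminus I}\|^2\le(s/t)\|x_{I\setminus S}\|^2$. On $I\setminus S$ we have $x=x-x_*$.
\end{proof}

For our levels $t_i$, the factor in Lemma \ref{l:ht} is at most $1+\rho/8$, and $(1+\rho/8)^2(1-\rho)\le1-\rho/2$. We also use the following consequence of the batch sizes $m_j$. Since $(n/m_j)^\gamma\lesssim N-j$,
\begin{equation}\label{e:rec}
\mathsf e_{j+1}\le(1-\rho/4)\mathsf e_j+r\,(n/m_j)^\gamma\ \text{ for all }j
\quad\Longrightarrow\quad \mathsf e_N\le(1-\rho/4)^N\mathsf e_0+Cr.
\end{equation}

\subsection{Thresholding and Refinement}

\begin{proposition}\label{p:1}
Procedure 1 has error $O((s_1s_2)^{1/2}\omega)$ in its entrywise version, and $O(s_2^{1/2}s_1^\gamma\omega)$ in its directional version.
\end{proposition}

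\begin{proof}
Let $\theta=1/2$ or $\theta=\gamma$, respectively. Apply Lemma \ref{l:mom} with $k=1$ or $k=t_1$; the net has at most $(5d)^{2t_1}$ points. Each column of $\widehat G-\E G(W)$ then has $\|\cdot\|_{(2t_1)}$ norm $O(s_1^\theta\varepsilon_m(W))$. Apply Lemma \ref{l:ht} within each column and then across columns. By \eqref{e:D}, the new error is at most
\[
(1+\rho/8)^2\fn D+Cs_2^{1/2}s_1^\theta\varepsilon_m(W)\le(1-\rho/4)\fn{W-W_*}+Cs_2^{1/2}s_1^\theta\omega(n/m)^\gamma.
\]
Now use \eqref{e:rec} and $e^{-\Lambda}\bar\sigma\le\nu/n\lesssim\omega$.
\end{proof}

\begin{proposition}\label{p:2}
There are constants $c_1,C_1$ such that Procedure 2 has error $O(s_1^{1/2}\omega)$ whenever $\fn{W_0-W_*}\le c_1\sigma_*$ and $\sigma_*\ge C_1s_1^{1/2}\omega$.
\end{proposition}

\begin{proof}
\textit{Step 1.} (The error measure)
Let
\[
\mathsf e^2=(\sigma-\sigma_*)^2+\sigma_*^2\|u-u_*\|^2+\sigma_*^2\|v-v_*\|^2.
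\]
Standard perturbation bounds for the leading singular triple, and Lemma \ref{l:ht}, give $\mathsf e_0\le C\fn{W_0-W_*}$ for a suitable common sign of $u_*,v_*$. The first-order terms of $\sigma uv^\top-W_*$ are
\[
(\sigma-\sigma_*)u_*v_*^\top,\qquad \sigma_*(u-u_*)v_*^\top,\qquad \sigma_*u_*(v-v_*)^\top.
\]
Since $\ip{u-u_*}{u_*}=-\|u-u_*\|^2/2$, and likewise for $v$, these terms are orthogonal up to corrections of norm $O(\mathsf e^2/\sigma_*)$. Thus $\fn{W-W_*}\le\mathsf e+C\mathsf e^2/\sigma_*$ whenever $\mathsf e\le\sigma_*$.

\textit{Step 2.} (One round)
Put $\zeta=\mathsf e^2/\sigma_*+s_1^{1/2}\varepsilon_m(W)$, and suppose that $\mathsf e$ and $\zeta$ are at most a small multiple of $\sigma_*$. By \eqref{e:D} and Lemma \ref{l:mom}, $a=(W_*+D)v+\xi$ with $\|\xi\|_{(2t_1)}=O(\zeta)$. Hence the new scale satisfies
\[
\sigma^+-\sigma_*=u_*^\top Dv_*+O(\zeta).
\]
Let $\Pi_u$ and $\Pi_v$ project onto the orthogonal complements of $u_*$ and $v_*$. Then $a=\mu u_*+\Pi_uDv+\xi$, with $\mu=\sigma_*+O(\mathsf e)$. Lemma \ref{l:ht} gives
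\[
\|\HT(a,t_1)-\mu u_*\|\le(1+\rho/8)\|\Pi_uDv_*\|+O(\zeta).
\]
Every $x\ne0$ satisfies $\|x-u_*\|^2=(\|x\|-1)^2+\|x\|\,\big\|x/\|x\|-u_*\big\|^2$. Taking $x=\HT(a,t_1)/\mu$ yields
\[
\sigma_*\|u^+-u_*\|\le(1+\rho/8)\|\Pi_uDv_*\|+O(\zeta),
\]
and the analogous bound holds for $v^+$. Moreover,
\[
(u_*^\top Dv_*)^2+\|\Pi_uDv_*\|^2+\|\Pi_vD^\top u_*\|^2\le\fn D^2.
\]
Therefore $\mathsf e^+\le(1-\rho/2)\mathsf e+O(\zeta)\le(1-\rho/4)\mathsf e+Cs_1^{1/2}\omega(n/m)^\gamma$.

\textit{Step 3.} (Iteration)
The last term is $O(Ns_1^{1/2}\omega)$, and $N=O(\log(\sigma_*/(s_1^{1/2}\omega)))$. For large $C_1$ it is thus a small multiple of $\sigma_*$ in every round. So the conditions of Step 2 persist, and \eqref{e:rec} completes the proof.
\end{proof}

\subsection{Search}

\begin{proposition}\label{p:3}
Procedure 3 has error $O(s_1^{1/2}\omega+r_\dagger)$.
\end{proposition}

\begin{proof}
\textit{Step 1.} (A good guess exists)
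We claim that for every matrix $\Gamma$, some $v'\in\mathcal V$ has
\begin{equation}\label{e:maurey}
\|\Gamma(v'-v_*)\|\le3h\fn\Gamma.
\end{equation}
If $k=s_2$, round $v_*$ to the net. Otherwise $k^2\ge s_2/h^2$. Let $w=v_*-\HT(v_*,k)$, so that $w_l^2\le1/k$ for all $l$. Draw $l_1,\dots,l_k$ independently and uniformly from a set of $s_2$ indices containing the support of $v_*$, and put
\[
\tilde v=\HT(v_*,k)+\frac{s_2}k\sum_{i\le k}w_{l_i}e_{l_i}.
\]
Then $\E\tilde v=v_*$ and $\E\|\tilde v-v_*\|^2\le s_2/k$. Also
\[
\E\|\Gamma(\tilde v-v_*)\|^2\le\frac{s_2}k\sum_lw_l^2\|\Gamma e_l\|^2\le h^2\fn\Gamma^2.
\]
By Markov's inequality, some realization meets both bounds within a factor of four. Rounding it to the net proves \eqref{e:maurey}.

\textit{Step 2.} (The list contains a good candidate)
Put $r=(s_1s_2/k)^{1/2}\omega\ge s_1^{1/2}\omega$. If $\sigma_*\le C_2r$, the zero matrix has error $O(r)$. Suppose that $\sigma_*>C_2r$, with $C_2$ large in terms of $h$. Follow the branch that has $\sigma'\in[\sigma_*,2\sigma_*]$ and that, at each step, uses a guess satisfying \eqref{e:maurey} for $\Gamma=\mathcal H(W_*-W)$. Each such guess depends only on earlier batches.

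Along this branch $\fn W\le2\sigma_*$, so $\fn\Gamma\le3\beta\sigma_*$. By Lemma \ref{l:mom}, the estimates of $\Gamma v'$ and $\Gamma^\top u$ have errors at most $h\sigma_*$ in the norms $\|\cdot\|_{(s_1)}$ and $\|\cdot\|_{(s_2)}$. With constants that do not depend on $h$,
\[
u^\top\Gamma v\ge u^\top\Gamma v_*-2h\sigma_*\ge\|\Gamma v_*\|_{(s_1)}-Ch\sigma_*.
\]
Hence $\ip\Gamma{\sigma'uv^\top}\ge\ip\Gamma{W_*}-Ch\sigma_*^2$. Let $f(W)=\frac12\ip{W-W_*}{\mathcal H(W-W_*)}$. Its gradient is $-\Gamma$, and $\ip\Gamma{W_*-W}=2f(W)$. Expanding the quadratic gives
\[
f(W^+)\le(1-2h)f(W)+Ch^2\sigma_*^2.
\]
After $\lceil h^{-2}\rceil$ steps, $f(W)\le Ch\sigma_*^2$. For small $h$, Proposition \ref{p:2} applies to this endpoint. In both cases, then, some $W^\circ\in\mathcal L$ has error $O(r)$.

\textit{Step 3.} (Selection)
The list has $d^{O(k)}$ elements, each with at most $t_1$ nonzero rows and $t_2$ nonzero columns. By the last part of Lemma \ref{l:mom}, every estimate in the score of $W$ has error at most $r'+(\alpha/4)\fn{W-W_*}$, where $r'=Cs_2^{1/2}k^\gamma\omega$. So $W^\circ$ has score $O(r+r')$. Taking $W'=W^\circ$ shows that any other $W$ has score at least
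\[
\tfrac34\alpha\fn{W-W^\circ}-O(r+r').
\]
The selected matrix therefore has error $O(r+r')$. Since $\gamma/(1+2\gamma)=\epsilon/(1+3\epsilon)$, our choice of $k$ gives $r+r'\lesssim s_1^{1/2}\omega+r_\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
If $r_*=s_2^{1/2}s_1^\gamma\omega$, the directional version of Procedure 1 proves (a) and (b). Otherwise $r_*=s_1^{1/2}\omega$, and Proposition \ref{p:3} proves (a). It also proves (b) when $r_\dagger\le r_*$. When $r_\dagger>r_*$, follow Procedure 3 by Procedure 2; the signal condition ensures that Proposition \ref{p:2} applies. For (c), follow the entrywise version of Procedure 1 by Procedure 2.
\end{proof}

\section{Lower Bounds}

\subsection{Reduction to Mean Estimation}

\begin{lemma}\label{l:embed}
Let $Z\in\R^{p_1\times p_2}$ have mean $ab^\top$, where $a$ is $s_1$-sparse and $b$ is $s_2$-sparse. Suppose that $Z-\E Z$ satisfies \eqref{e:mom} in place of $J$. Let $X$ have independent random signs as entries, independent of $Z$. Then $Y=X_{11}Z$ satisfies the model and Assumption \ref{a:m}, with $A=ae_1^\top$ and $B=be_1^\top$.
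\end{lemma}

\begin{proof}
The design is isotropic, and its directional fourth moments are at most $3$. The noise $E=X_{11}(Z-\E Z)$ is conditionally centered. Testing a row of $X\otimes E$ against an $s_2$-sparse unit vector $\mathrm{vec}(V)$ gives $X_{11}e_j^\top(Z-\E Z)w$, where $w=VX^\top e_l$. The vector $w$ is $s_2$-sparse and independent of $Z$, and $\E\|w\|^{1+\epsilon}\le(\E\|w\|^2)^{(1+\epsilon)/2}=1$. Conditioning on $X$ gives the row bound. Columns are treated in the same way.
\end{proof}

In this submodel $\Theta_*$ consists of the entries of $\E Z$ and zeros, and the data are equivalent to $(X,Z)$. It therefore suffices to prove lower bounds for estimating $\E Z$. We pad smaller matrices with zeros. Assumption \ref{a:n} gives $(s_1s_2)^{1/2}\omega\le\nu$, which keeps all the means below within the norm bound $\bar\sigma$.

\subsection{Strong Signals}

\begin{proof}[Proof of Theorem \ref{t:local}]
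Let $s=s_1-1$ and $N=\lfloor(p-1)/s\rfloor\ge\max(3,\sqrt p)$. Take $s$ blocks of $N$ coordinates, and mark one coordinate in each block, uniformly and independently. Put $\pi=(\log N)/(10n)$. Let $g$ have independent coordinates, each nonzero with probability $\pi$. A nonzero coordinate equals $1$ if it is marked, and a random sign otherwise. Let $b$ have $s_2$ entries equal to $s_2^{-1/2}$, and set
\[
Z=\begin{pmatrix}\sigma_0\\ \kappa\pi^{\gamma-1}g\end{pmatrix}b^\top,\qquad \kappa=\frac\nu2\min\{1,\,s_2^{1/2}s_1^{\gamma-1/2}\}.
\]
By \eqref{e:sym}, the centered rows have $L^{1+\epsilon}$ norm at most $2\kappa\le\nu$ along unit vectors. Along an $s_1$-sparse unit vector $u$, a centered column has norm at most
\[
2\kappa s_2^{-1/2}\|u\|_{1+\epsilon}\le2\kappa s_2^{-1/2}s_1^{1/2-\gamma}\le\nu.
\]
So Lemma \ref{l:embed} gives laws in $\mathcal M(\sigma_0)$.

The blocks are independent. In each block, the Kullback--Leibler divergence of the sample from the law with no mark is $n\pi\log2$. By Fano's inequality, any rule misses the mark with probability at least $1-(n\pi+1)\log2/\log N>1/4$. Hence at least $s/8$ marks are missed with probability at least $1/7$.

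Given an estimate of $\E Z$, multiply it by $b$ and choose the largest coordinate in each block. Every miss contributes at least $\kappa^2\pi^{2\gamma}/2$ to the squared error. With probability at least $1/7$, the error is thus at least $\kappa\pi^\gamma\sqrt s/4\gtrsim r_*$.
\end{proof}

\subsection{Weak Signals}

\begin{proof}[Proof of Theorem \ref{t:code}]
\textit{Step 1.} (The supports)
Let $Q$ be the power of two with $(\log_2d)^2\le Q<2(\log_2d)^2$. The hypotheses give $16\le Q\le s$. Let $\F$ be the field with $Q$ elements, and let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. Put
\[
m=\lfloor\log_Qs\rfloor,\qquad \ell=\lfloor\log_Q(p/s)\rfloor,\qquad K=\lfloor s/Q^m\rfloor,\qquad t=\frac{m\ell\log_2Q}{16}.
\]
Then $m,\ell\ge1$, and $s'=KQ^m$ lies in $[s/2,s]$. Moreover,
\begin{equation}\label{e:t}
2\le8t\le Q-1,\qquad t\gtrsim\frac{\log s\,\log d}{\log\log d}.
\end{equation}
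Index the rows and the columns by $\F^m\times\F^\ell\times\{1,\dots,K\}$, a set of size at most $p$. For $F\in\F^{\ell\times m}$, let
\[
S_F=\{(\mathrm x,F\mathrm x,i):\mathrm x\in\F^m,\ 1\le i\le K\},\qquad M_F=\one_{S_F}\one_{S_F}^\top.
\]
There are $2^{16t}$ choices of $F$, and $|S_F|=s'$. If $F\ne F'$, then $|S_F\cap S_{F'}|\le s'/Q$. Consequently $\fn{M_F-M_{F'}}\ge s'$.

\textit{Step 2.} (An observation that reveals one bit)
Draw $c\in\F\setminus\{0\}$, $\mathrm z\in\F^m$ and $\mathrm w\in\F^\ell$ uniformly and independently. Let $V_F$ be the matrix whose entry in row $(\mathrm x,\mathrm a,i)$ and column $(\mathrm y,\mathrm b,j)$ is
\[
\frac{Q^m}{\sqrt{s'}}\;1\{\mathrm x+c\mathrm y=\mathrm z\}\;\chi\big(\mathrm w^\top(\mathrm a+c\mathrm b-F\mathrm z)\big).
\]
Given $(c,\mathrm z,\mathrm w)$, this matrix depends on $F$ only through the sign $\chi(\mathrm w^\top F\mathrm z)$.

Average first over $\mathrm z$ and then over $\mathrm w$. The mean of the entry is
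\[
(s')^{-1/2}\;\mathbb P_c\big[(\mathrm a-F\mathrm x)+c(\mathrm b-F\mathrm y)=0\big].
\]
The probability equals one if both indices lie in $S_F$. Otherwise at most one value of $c$ solves the equation. Thus
\[
\E V_F=(M_F+D_F)/\sqrt{s'},
\]
where all entries of $D_F$ lie in $[0,1/(Q-1)]$.

Now fix a row and any unit vector $v$, and put $\bar v(\mathrm y,\mathrm b)=\sum_jv(\mathrm y,\mathrm b,j)$. Given $c$, the position $\mathrm y=(\mathrm z-\mathrm x)/c$ is uniform. Orthogonality of characters and Cauchy--Schwarz give
\[
\E\big(e_{(\mathrm x,\mathrm a,i)}^\top V_Fv\big)^2=\frac{Q^{2m}}{s'}\cdot\frac1{Q^m}\sum_{\mathrm y,\mathrm b}\bar v(\mathrm y,\mathrm b)^2\le\frac{KQ^m}{s'}=1.
\]
The same bound holds for columns, with $\mathrm x=\mathrm z-c\mathrm y$.

\textit{Step 3.} (Cancelling the bias)
Let $a=(\nu/4)(n/t)^{1/(1+\epsilon)}$, and define
\[
Z=\begin{cases}aV_F&\text{with probability }t/n,\\ -8ta\,D_F/\sqrt{s'}&\text{with probability }1/(8n),\\ 0&\text{otherwise.}\end{cases}
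\]
Then $\E Z=(\nu/4)(t/n)^\gamma M_F/\sqrt{s'}$. This matrix has rank one, with $s'$ nonzero rows and columns.

Test a row or a column of $Z$ against an $s$-sparse unit vector. By Step 2, the first case contributes at most $(\nu/4)^{1+\epsilon}$ to the $(1+\epsilon)$-th moment. By \eqref{e:t}, the second contributes at most
\[
\frac1{8n}\Big(\frac{8ta\sqrt{s/s'}}{Q-1}\Big)^{1+\epsilon}\le\Big(\frac\nu4\Big)^{1+\epsilon}\frac{2\,(8t)^\epsilon}{(Q-1)^{1+\epsilon}}\le\Big(\frac\nu4\Big)^{1+\epsilon}.
\]
The $L^{1+\epsilon}$ norm is therefore at most $\nu/2$, and at most $\nu$ after centering. So Lemma \ref{l:embed} applies.

\textit{Step 4.} (Counting)
Draw $F$ uniformly. Condition on the case of each observation, on all triples $(c,\mathrm z,\mathrm w)$, on the predictors, and on any randomness of the estimator. These are independent of $F$. With probability at least $3/4$, the second case never occurs and the first occurs at most $8t$ times. On this event the sample takes at most $2^{8t}$ values as $F$ varies.

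By Step 1, distinct means are at distance at least $\Delta=(\nu/4)(t/n)^\gamma\sqrt{s'}$. Each value of the sample can thus give error below $\Delta/2$ for at most one $F$. The probability of such an error is at most $1/4+2^{8t}/2^{16t}\le1/2$. Hence $\mathfrak R(0)\ge\Delta/2$, and \eqref{e:t} completes the proof.
\end{proof}

\subsection{Polynomial-Time Estimators}

\begin{proof}[Proof of Theorem \ref{t:pc}]
\textit{Step 1.} (A sign matrix)
Take clique size $k=s_1$, and let $p'=\lfloor ps_2/s_1\rfloor$. Form a $p\times p$ sign matrix $H$. Its first $p'$ columns record the edges between $\{1,\dots,p\}$ and $\{p+1,\dots,p+p'\}$, and its other entries are fresh random signs. Without a clique, $H$ is uniform. With a clique, $H$ equals $1$ on a rectangle $S\times S'$ and is uniform elsewhere. With probability $1-o(1)$, $|S|\in[s_1/4,s_1]$ and $|S'|\in[s_2/4,s_2]$.

\textit{Step 2.} (Splitting each entry)
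Let $t=2s_1$ and $\theta=(100t\log p)^{-1/2}$. Let $P_0$ be the uniform law on $\{\pm1\}^t$, and let $P_1$ be the product law with mean $\theta$. On the set $\mathcal G=\{z:\theta\sum_iz_i\le0.4\}$ we have $dP_1/dP_0\le e^{0.4}$. Hoeffding's inequality gives $P_1(\mathcal G^c)\le p^{-7}$. Hence $P_1'=P_1(\cdot\mid\mathcal G)$ satisfies $P_1'\le2P_0$.

Independently, replace each entry $1$ of $H$ by a draw from $P_1'$, and each entry $-1$ by a draw from $2P_0-P_1'$. Both laws are exchangeable and can be sampled in polynomial time. A uniform entry becomes a draw from $P_0$. Given $S,S'$, we thus obtain $t$ independent sign matrices with independent entries and mean $\theta\one_S\one_{S'}^\top$, up to total variation $o(1)$.

\textit{Step 3.} (A heavy-tailed sample)
Let $\pi=s_1/n$. Independently, with probability $\pi$, let $Z_i$ be $\pi^{\gamma-1}/3$ times the next unused matrix; otherwise let $Z_i=0$. The $t$ matrices suffice with probability $1-o(1)$. Their rows and columns have directional second moments at most $1+s_1\theta^2\le2$. So Lemma \ref{l:embed} applies, with mean $\mu\one_S\one_{S'}^\top$ and $\mu=\pi^\gamma\theta/3$. For finite precision, round $\theta$ and the multiplier down to powers of two; this changes only constants.

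\textit{Step 4.} (A test)
Suppose that, for infinitely many $p$, an estimator has error at most $\mu\sqrt{s_1s_2}/40$ with probability at least $9/10$ under every law in $\mathcal M(0)$. Threshold its estimate of $\E Z$ at $\mu/2$. With a clique, and with probability at least $9/10-o(1)$, the resulting binary matrix differs from $\one_S\one_{S'}^\top$ in at most $|S||S'|/25$ places. Some column in $S'$ then has at most $|S|/25$ errors, and some row in $S$ has at most $|S'|/25$ errors. Their supports have sizes at least $s_1/5$ and $s_2/5$. They span a submatrix of $H$ in which the fraction of ones is at least $(24/25)^2>0.9$.

Declare a clique if some column and row of the binary matrix have these last two properties. Without a clique, the probability that $H$ contains any such submatrix is at most
\[
\sum_{a\ge s_1/5,\ b\ge s_2/5}p^{a+b}e^{-0.32ab}=o(1),
\]
because $s_2/\log p\to\infty$. The two error probabilities sum to at most $1/10+o(1)$, which contradicts the hypothesis. Finally, $\mu\sqrt{s_1s_2}\asymp\sqrt{s_2/\log d}\,(s_1/n)^\gamma$.
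\end{proof}

\end{document}
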